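\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\mb}{\overline{m}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{Tr}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{defi}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\title{Almost Euclidean subspaces of $\ell_1^n(\ell_2^m)$:\\ the dependence on the block size}
\author{Claude}
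\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least number $n$ of blocks for which $\ell_2^k$ embeds into $\ell_1^n(\ell_2^m)$ with distortion $1+\eps$. From fidelity uncertainty relations for random unitary matrices Adamczak derived the bound $n\lesssim \max\{k/(\eps m),\,k/(\eps m)^2\}$. We ask whether any other embedding can make better use of the blocks.

We prove that none can if $k\ge 2m$ and $\eps\ge k^{-1+\delta}$ for a fixed $\delta>0$. We also show that the exponent $-1$ is sharp and is the first of infinitely many thresholds. If $\eps=k^{-\alpha}$ for a fixed non-integer $\alpha>0$, and $m$ is at most a small power of $k$ (depending on $\alpha$), then the least $n$ equals
\[
\frac{k}{\eps^2\,m^{\lceil\alpha\rceil+1}}
\]
up to constants depending only on $\alpha$. The new embeddings are obtained by perturbing Gaussian matrices along the gradient of a polynomial.

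As an application, when the dimension is large compared with the number of measurements, random unitary matrices minimize the oscillation of the average classical fidelity over all states, up to a constant factor.
\end{abstract}

\section{Introduction}

\subsection{General overview}

The space $\ell_1^n(\ell_2^m)$ consists of sequences of $n$ vectors from $\F^m$, called blocks, and its norm is the sum of the Euclidean lengths of the blocks. Here $\F=\R$ or $\F=\C$. Its almost Euclidean subspaces were used by Indyk and Szarek \cite{IS} to reduce the randomness in Euclidean sections of $\ell_1$. Fawzi, Hayden and Sen \cite{FHS} connected them with uncertainty relations and information locking, where $m$ is the dimension of an ancilla system. In both cases one gains from taking $m$ large. We measure this gain by the following quantity.

\begin{defi}
For $\eps\in(0,1)$, let $n(k,m,\eps)$ be the least $n$ for which there are linear maps $T_1,\ldots,T_n\colon\F^k\to\F^m$ with
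\begin{equation}\label{eq:embedding}
|x|\le\sum_{a=1}^n|T_ax|\le(1+\eps)|x|\qquad\text{for all }x\in\F^k.
\end{equation}
\end{defi}

In the real case this is, by duality, the least number of centered ellipsoids of dimension at most $m$ whose Minkowski sum approximates the $k$-dimensional ball within a factor $1+\eps$.

The case $m=1$ is classical. Improving on Figiel, Lindenstrauss and Milman \cite{FLM}, Gordon \cite{Gordon} and Schechtman \cite{Schechtman} showed that $n(k,1,\eps)\le Ck/\eps^2$. Reis and Rothvoss \cite{RR} have recently extended this bound to all $k$-dimensional subspaces of real $\ell_1$. For lower bounds concerning worst-case subspaces see \cite{LWW,Li} and the discussion in \cite{RR}. When $\F=\R$, $k$ is fixed and $\eps\to0$, the order of $n(k,1,\eps)$ is $\eps^{-2(k-1)/(k+2)}$, by results of Bourgain, Lindenstrauss and Milman \cite{BLM}, Matou\v{s}ek \cite{Matousek} and Siegel \cite{Siegel}.

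For general $m\le k$, the Dvoretzky theorem in the form of \cite{Gordon,Schechtman} gives $n(k,m,\eps)\le Ck/(\eps^2m)$, see \cite{IS}. In this bound a block is worth no more than $m$ scalar coordinates. In his work on fidelity uncertainty relations, Adamczak discovered that it can be worth $m^2$ of them.

\begin{theorem}[Adamczak, {\cite[Section 2.6]{Adamczak}}]\label{th:Adamczak}
There is a universal constant $c>0$ such that for all $n,m$ and $\eps\in(0,1)$ the space $\ell_1^n(\ell_2^m)$ has a $(1+\eps)$-Euclidean subspace of dimension at least $c\,nm\min(\eps,\eps^2m)$. Consequently, for $k\ge m$,
\begin{equation}\label{eq:Adamczak}
n(k,m,\eps)\le C\max\Big(\frac{k}{\eps m},\frac{k}{\eps^2m^2}\Big).
\end{equation}
\end{theorem}

The construction in \cite{Adamczak} is complex. The real version follows by viewing $\C^{\lfloor m/2\rfloor}$ as a subspace of $\R^m$ if $m\ge2$, and from \cite{Gordon} if $m=1$.

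The uncertainty relations and the key lengths for locking obtained in \cite{Adamczak} are shown there to be optimal. No such statement is made about Theorem \ref{th:Adamczak}, and we know of no later improvement or matching lower bound for growing $m$. Lower bounds for $m=1$ do not help. Indeed, embedding each block into $\ell_1$ costs about $m/\eps^2$ coordinates, so even a bound $n(k,1,\eps)\ge ck/\eps^2$ yields in this way only the trivial inequality $n\ge ck/m$.

\subsection{How much is a block worth?}

We ask whether the exponent $2$ of $m$ in \eqref{eq:Adamczak} is a feature of the space or of the construction. The answer depends on how $\eps$ compares with powers of $k$. The following results hold over both fields.

\begin{itemize}
\item Theorem \ref{th:first} shows that \eqref{eq:Adamczak} is optimal among all embeddings if $k\ge2m$ and $\eps\ge k^{-1+\delta}$, up to a constant depending on $\delta$. For $m\ge1/\eps$ we find the largest dimension of a $(1+\eps)$-Euclidean subspace of $\ell_1^n(\ell_2^m)$ for every $n$, up to universal constants (Corollary \ref{cor:dimension}).

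\item Theorem \ref{th:steps} shows that below $\eps=1/k$ the exponent starts to grow. For $m$ at most a small power of $k$, and $\eps$ separated from the endpoints of the intervals by a factor $k^\delta$, the picture is as follows.
\[
\begin{array}{c|c|c|c|c}
\eps & (k^{-1},1) & (k^{-2},k^{-1}) & (k^{-3},k^{-2}) & \cdots\\ \hline
\text{order of } n(k,m,\eps) & k/(\eps^2m^2) & k/(\eps^2m^3) & k/(\eps^2m^4) & \cdots
\end{array}
\]

\item In Section \ref{sec:uncertainty} we return to uncertainty relations. We show that in large dimensions the estimate of \cite{Adamczak} for the oscillation of the average fidelity cannot be improved, beyond a constant factor, by any choice of unitary matrices.
\end{itemize}

Here is an informal explanation. For a Gaussian $m\times k$ matrix $G$ and a unit vector $x$, the length $|Gx|$ is proportional to $\sqrt{1+z}=1+z/2-z^2/8+\ldots$, with $z$ of order $m^{-1/2}$. In an average over $n$ independent blocks the term $z^j$ contributes a uniform error of order $m^{-j/2}\sqrt{k/n}$. Unitary matrices make the linear term cancel, which is the source of the gain in \eqref{eq:Adamczak}. To cancel all terms before $z^j$ one has to satisfy about $k^{2j-2}$ equations, using about $nk$ parameters (we ignore powers of $m$). This suggests a threshold at $n\approx k^{2j-3}$, that is, at $\eps\approx k^{-(j-2)}$. To justify it we need to produce the cancellation while keeping the remaining terms as small as for independent blocks. We also need to rule out structured configurations that beat the parameter count.

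\section{Main results}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm of vectors and tensors, and $\|\cdot\|$, $\|\cdot\|_{HS}$ for the operator and Hilbert--Schmidt norms. For a random variable or vector $Z$ we set $\|Z\|_s=(\E|Z|^s)^{1/s}$. The letters $C,c$ stand for positive constants which may change from line to line. Their dependence on parameters is shown by subscripts or specified at the start of a section. We write $A\simeq B$ if $cB\le A\le CB$.

We use standard properties of Hermite polynomials, for which we refer to \cite{Janson}. Among them is hypercontractivity: if $Z$ is a (possibly vector valued) polynomial of degree at most $q$ in Gaussian variables, then $\|Z\|_s\le s^{q/2}\|Z\|_2$ for $s\ge2$.

\subsection{The number of blocks}

Our two main theorems are as follows.

\begin{theorem}\label{th:first}
Let $\delta\in(0,1)$. If $k\ge2m$ and $k^{-1+\delta}\le\eps<1$, then
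\[
n(k,m,\eps)\simeq_\delta\max\Big(\frac{k}{\eps m},\frac{k}{\eps^2m^2}\Big).
\]
\end{theorem}

\begin{theorem}\label{th:steps}
Let $j\ge3$ be an integer and $\delta\in(0,1)$. If
\begin{equation}\label{eq:range}
k^{-(j-1)+\delta}\le\eps\le k^{-(j-2)-\delta}\,m^{-4j},
\end{equation}
then
\[
n(k,m,\eps)\simeq_{j,\delta}\frac{k}{\eps^2m^j}.
\]
\end{theorem}

For $\eps=k^{-\alpha}$ and $j=\lceil\alpha\rceil+1$ these give the formula in the abstract. In terms of dimensions of subspaces we have the following consequence of our estimates.

\begin{corollary}\label{cor:dimension}
Let $\eps\in(0,1)$, $N=nm$, and let $k$ be the largest dimension of a $(1+\eps)$-Euclidean subspace of $\ell_1^n(\ell_2^m)$. If $m\ge1/\eps$, then $k\simeq m+\eps N$. If $m\le1/\eps$ and $\eps^2mN\ge\eps^{-1-\delta}$ for some $\delta>0$, then $k\simeq_\delta\eps^2mN$.
\end{corollary}

All three statements follow from Theorem \ref{th:Adamczak} and the next two results, each of which holds in a wider range of parameters.

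\begin{theorem}\label{th:upper}
For every integer $j\ge2$ there is $C_*=C_*(j)$ with the following property. If $n\ge3$ and
\begin{equation}\label{eq:n-large}
n\ge k^{2j-3}m^{6j}(C_*\log n)^{C_*},
\end{equation}
then there are maps $T_1,\ldots,T_n$ satisfying \eqref{eq:embedding} with $\eps=C_*\sqrt{k/(nm^j)}$.
\end{theorem}

\begin{theorem}\label{th:lower}
Let $\eps\in(0,1)$.
\begin{itemize}
\item[a)] If $k\ge2m$ and $\eps\ge1/k$, then $n(k,m,\eps)\ge ck/(\eps m)$, where $c$ is universal.
\item[b)] Let $j\ge2$ be an integer and $\delta\in(0,1)$. If $m\le k^{1-\delta}$ and $\eps\ge k^{-(j-1)+\delta}$, then $n(k,m,\eps)\ge c_{j,\delta}\,k/(\eps^2m^j)$.
\end{itemize}
\end{theorem}

\subsubsection{Theorems \ref{th:upper} and \ref{th:lower} imply the main theorems}

The upper bound of Theorem \ref{th:first} is \eqref{eq:Adamczak}. If $\eps m\ge1$, the maximum equals its first term and we use Theorem \ref{th:lower} a). Otherwise $m<1/\eps\le k^{1-\delta}$ and we use part b) with $j=2$.

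Condition \eqref{eq:range} forces $m\le k^{1-\delta}$, so part b) gives the lower bound of Theorem \ref{th:steps}. For the upper bound take $n=\lceil Ak/(\eps^2m^j)\rceil$ with $A\ge\max(3,C_*^2)$. Then
\[
Ak^{2j-3+2\delta}m^{7j}\le n\le2Ak^{2j}.
\]
Hence \eqref{eq:n-large} holds if $A=A(j,\delta)$ is large enough, and Theorem \ref{th:upper} applies.

In Corollary \ref{cor:dimension} the lower bounds on $k$ come from Theorem \ref{th:Adamczak} and from a single block. If $m\ge1/\eps$, then either $k<2m$, or Theorem \ref{th:lower} a) gives $k\le C\eps N$. In the second case of the corollary, either $k\le2\eps^{-1-\delta}\le2\eps^2mN$, or $k\ge2m$ and $\eps\ge k^{-1/(1+\delta)}$. In the latter situation Theorem \ref{th:first} gives $k\le C_\delta\eps^2mN$. \qed

\subsection{Embeddings by corrected Gaussian matrices}\label{sec:upper}

In this section we prove Theorem \ref{th:upper}. The constants $C,c$ depend only on $j$, and $C_*$ is chosen large compared with all of them. In particular $n$ is large.

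We start with independent Gaussian blocks and move them along the gradient of a polynomial that records the errors in their empirical moments. Moving points along polynomial gradient fields is an idea from the work of Bondarenko, Radchenko and Viazovska on spherical designs \cite{BRV}. See also \cite{SV} for a different way of lowering the discrepancy of a random sample. We do not need an exact design. It is enough that the \emph{derivative} of the correction almost annihilates the gradients of polynomials of low degree.

\subsubsection{Probabilistic tools}

The first tool is the Maurey--Pisier inequality.

\begin{theorem}[{\cite[Chapter 2]{Pisier}}]\label{th:Pisier}
Let $X$ be a locally Lipschitz map from a Euclidean space to a finite dimensional normed space, with derivative $X'$ of polynomial growth. If $\mathbf G,W$ are independent standard Gaussian vectors, then
\[
\E\|X(\mathbf G)-\E X(\mathbf G)\|\le\frac\pi2\,\E\|X'(\mathbf G)W\|.
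\]
\end{theorem}

The second one collects two consequences of known moment inequalities.

\begin{lemma}\label{le:sums}
Let $n\ge3$, $b\ge1$, and let $\Sigma$ be a sum of at most $n$ independent copies of a centered random element $Z$.
\begin{itemize}
\item[a)] Let $Z$ be a real matrix with at most $n$ rows and columns, and $1\le B\le n$. Suppose that $\|\E ZZ^T\|\le B$, $\|\E Z^TZ\|\le B$ and $(\E\|Z\|^s)^{1/s}\le Bs^b$ for all $s\ge2$. Then
\[
\p\big(\|\Sigma\|>C_b\sqrt{nB}\log^{b+1}n\big)\le n^{-10}.
\]
\item[b)] Let $Z$ be real with $\|Z\|_u\le u^b$ for all $u\ge2$. Then for $2\log n\le s\le n$,
\[
\p\big(|\Sigma|>C_b(\sqrt{ns}+s^b)\big)\le e^{-s}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
In a) take $s=10\log n$. After symmetrization and Hermitian dilation, the matrix Rosenthal inequality \cite[Theorem A.1]{CGT} gives
\[
(\E\|\Sigma\|^s)^{1/s}\le C\sqrt{snB}+Cs\,(n\E\|Z\|^s)^{1/s}\le C\sqrt{nB}\,s^{b+1}.
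\]
In b), symmetrization and Lata{\l}a's inequality \cite[Corollary 2]{Latala} give
\[
\|\Sigma\|_s\le C\sup_{2\le u\le s}\frac su\Big(\frac ns\Big)^{1/u}\|Z\|_u\le C\sup_{2\le u\le s}su^{b-1}\Big(\frac ns\Big)^{1/u}.
\]
The logarithm of the last expression is convex in $\log u$, so the supremum is attained at an endpoint and is at most $C_b(\sqrt{ns}+s^b)$. Both claims now follow from Markov's inequality.
\end{proof}

\begin{remark}\label{re:poly}
Suppose that $Z$ is a $d_1\times d_2$ matrix of Gaussian polynomials of degree at most $q$, and that $\E\la u,Zv\ra^2\le\tau$ for all unit vectors $u,v$, where $\tau\ge1$. Then the three moment assumptions of a) hold with $B=\tau\max(d_1,d_2)$ and $b=q$. The first two follow by summing over an orthonormal basis, and the third from $\E\|Z\|_{HS}^2\le\tau d_1d_2$ and hypercontractivity.
\end{remark}

\subsubsection{The construction}

Let $\mb\in\{m,2m\}$ be the real dimension of $\F^m$, and put
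\[
D=\mb k,\qquad q=2j-2.
\]
We identify the $m\times k$ matrices over $\F$ with $\R^D$, equipped with the standard Gaussian measure $\gamma$. For $x\in\F^k$ the map $\pi_x\colon\R^D\to\R^{\mb}$, $\pi_xG=Gx$, satisfies $\pi_x\pi_x^T=|x|^2\id$.

For $\xi\in\R^{\mb}$ let $z=|\xi|^2/\mb-1$ and define
\[
h(\xi)=\frac{|\xi|}{\sqrt{\mb}}=\sqrt{1+z},\qquad p(\xi)=\sum_{i=0}^{j-1}\binom{1/2}{i}z^i,\qquad r=h-p.
\]
For a unit vector $x$ we write $h_x,p_x,r_x$ for the compositions of these functions with $\pi_x$. Thus $p_x$ is a polynomial of degree $q$ on $\R^D$. With the convention $\nabla h(0)=0$ we have, for $\xi\ne0$,
\begin{equation}\label{eq:grad-h}
|\nabla h(\xi)-\nabla h(\xi')|\le\frac{2}{\sqrt{\mb}}\min\Big(1,\frac{|\xi-\xi'|}{|\xi|}\Big).
\end{equation}
The factor $m^{-j/2}$ in Theorem \ref{th:upper} comes from the next lemma.

\begin{lemma}\label{le:remainder}
For all unit vectors $x,y\in\F^k$,
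\[
\|\nabla r_x\|_{L_2(\gamma)}\le Cm^{-j/2},\qquad\|\nabla r_x-\nabla r_y\|_{L_2(\gamma)}\le Cm^{-j/2}|x-y|^{1/12}.
\]
\end{lemma}

\begin{proof}
Let $G$ have law $\gamma$, let $\xi=Gx$, $\xi'=Gy$, and let $z,z'$ correspond to $\xi,\xi'$. Since $\nabla r_x(G)=\pi_x^T\nabla r(\xi)$ and $\|\pi_x-\pi_y\|=|x-y|$, it suffices to prove the two bounds for $\nabla r(\xi)$ and $\nabla r(\xi)-\nabla r(\xi')$.

Both $z$ and $z-z'$ are averages of $m$ independent centered quadratic polynomials, one for each row of $G$. Hence for every $s\ge2$,
\begin{equation}\label{eq:z}
\|z\|_s\le\frac{C_s}{\sqrt m},\quad\|z-z'\|_s\le\frac{C_s|x-y|}{\sqrt m},\quad\|\xi\|_s\le C_s\sqrt m,\quad\|\xi-\xi'\|_s\le C_s\sqrt m|x-y|.
\end{equation}
Write $r(\xi)=\rho(z)$, so that $\nabla r(\xi)=2\rho'(z)\xi/\mb$. By Taylor's formula, $|\rho'(z)|\le C|z|^{j-1}$ and $|\rho''(z)|\le C|z|^{j-2}$ for $z\ge-1/2$. On the event $\Omega_0=\{z,z'\ge-1/2\}$ we therefore have $|\nabla r(\xi)|\le C|z|^{j-1}|\xi|/m$ and
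\[
|\nabla r(\xi)-\nabla r(\xi')|\le\frac Cm\Big((|z|+|z'|)^{j-2}|z-z'||\xi|+|z'|^{j-1}|\xi-\xi'|\Big).
\]
By \eqref{eq:z} and H\"older's inequality the $L_2$ norms of the right-hand sides are at most $Cm^{-j/2}$ and $Cm^{-j/2}|x-y|$ respectively.

By \eqref{eq:z} we also have $\p(\Omega_0^c)^{1/4}\le Cm^{-j/2}$. To handle $\Omega_0^c$ it is thus enough to show that $\|\nabla r(\xi)\|_4\le C$ and $\|\nabla r(\xi)-\nabla r(\xi')\|_4\le C|x-y|^{1/12}$. With $p$ in place of $r$ both bounds follow from \eqref{eq:z}. With $h$ in place of $r$ the first is trivial, while by \eqref{eq:grad-h},
\[
\E|\nabla h(\xi)-\nabla h(\xi')|^4\le16\,\E\frac{|\xi-\xi'|^{1/3}}{|\xi|^{1/3}}\le16\big(\E|\xi-\xi'|^{2/3}\,\E|\xi|^{-2/3}\big)^{1/2}\le C|x-y|^{1/3}.
\]
In the last step we used that, by convexity, $\E(|\xi|^2/\mb)^{-1/3}\le\E|\xi_1|^{-2/3}<\infty$.
\end{proof}

Let $(H_\beta)$ be the orthonormal basis of $L_2(\gamma)$ formed by products of Hermite polynomials, with $H_\beta$ of degree $|\beta|$. The gradients $\nabla H_\beta$ are orthogonal and $\int|\nabla H_\beta|^2d\gamma=|\beta|$. Put $\Lambda_i=\sum_{|\beta|\le i}H_\beta^2$. Then for every polynomial $Q$ of degree at most $i\le q$ and every unit vector $\theta\in\R^D$,
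\begin{equation}\label{eq:Hermite}
Q(G)^2\le\Lambda_i(G)\|Q\|_{L_2(\gamma)}^2,\qquad\|\partial_\theta Q\|_{L_2(\gamma)}^2\le q\|Q\|_{L_2(\gamma)}^2.
\end{equation}
Moreover, hypercontractivity gives
\begin{equation}\label{eq:Lambda}
\|\Lambda_i\|_{L_s(\gamma)}\le CD^is^q\qquad(i\le q,\ s\ge1).
\end{equation}

Let $G_1,\ldots,G_n$ be independent with law $\gamma$. The corrected matrices $\widetilde G_a$ are defined by
\begin{equation}\label{eq:construction}
K(G,G')=\sum_{1\le|\beta|\le q}\frac{H_\beta(G)H_\beta(G')}{|\beta|},\qquad V=\frac1n\sum_{b=1}^nK(\cdot,G_b),\qquad\widetilde G_a=G_a-\nabla V(G_a).
\end{equation}
The maps $T_a$ will be the matrices $\widetilde G_a$ multiplied by a common scalar.

Fix a $1/n$-net $\cN$ in the unit sphere of $\F^k$ with at most $(3n)^{2k}$ points, and let $\kappa=(10m^{2j}\log^2n)^{-1}$. For any given $C$, assumption \eqref{eq:n-large} with $C_*$ large enough implies
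\begin{equation}\label{eq:kappa}
C\sqrt{D^{q-1}/n}\,\log^Cn\le\kappa.
\end{equation}
We write $\E_nf=\frac1n\sum_af(G_a)$ for the empirical mean of a function $f$.

\begin{lemma}\label{le:good}
There is an event $\Omega$ of probability at least $1-n^{-8}$ on which the following hold.
\begin{itemize}
\item[(i)] $|\E_nQ^2-\int Q^2d\gamma|\le\kappa\int Q^2d\gamma$ for all polynomials $Q$ of degree at most $q-1$.
\item[(ii)] $\|\nabla^2V(G_a)\|\le\kappa$ for all $a$.
\item[(iii)] $\E_n(\partial_\theta V)^2\le2\kappa^2$ for all unit vectors $\theta\in\R^D$.
\item[(iv)] $\E_nf\le\int fd\gamma+\kappa$ for each of the functions $f=|\nabla r_x|^2$, $f=|\nabla r_x-\nabla r_y|^2$ and $f(G)=\ind_{\{|Gx|\le\sqrt\kappa\}}$, where $x,y\in\cN$.
\end{itemize}
\end{lemma}

\begin{proof}
In each part the final comparison with $\kappa$ is by \eqref{eq:kappa}. Derivatives of $K$ are taken in the first variable.

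(i) Let $U=(H_\beta(G))_{|\beta|\le q-1}$ and $Z=UU^T-\id$. We have $|U|^2=\Lambda_{q-1}$. For a unit vector $u$, by hypercontractivity and \eqref{eq:Lambda},
\[
\E|Zu|^2\le\E\Lambda_{q-1}\la U,u\ra^2\le\|\Lambda_{q-1}\|_2\|\la U,u\ra\|_4^2\le CD^{q-1}.
\]
Also $\|Z\|\le\Lambda_{q-1}$. So Lemma \ref{le:sums} a) applies with $B=CD^{q-1}$ and $b=q$.

(ii) By \eqref{eq:Lambda} with $s=10\log n$, outside an event of probability $Cn^{-9}$ we have
\begin{equation}\label{eq:Lambda-max}
\Lambda_i(G_a)\le CD^i\log^qn\qquad\text{for all }i\le q
\end{equation}
and all $a$. For unit vectors $\theta,\theta'$ and a fixed $G$, inequalities \eqref{eq:Hermite} give
\[
\int\big(\partial_\theta\partial_{\theta'}K(G,G')\big)^2d\gamma(G')\le\sum_{|\beta|\le q}\big(\partial_\theta\partial_{\theta'}H_\beta(G)\big)^2=\sup_Q\big(\partial_\theta\partial_{\theta'}Q(G)\big)^2\le q^2\Lambda_{q-2}(G),
\]
where $Q$ ranges over polynomials of degree at most $q$ and norm one. Condition on a value of $G_a$ satisfying \eqref{eq:Lambda-max}. The matrices $\nabla^2K(G_a,G_b)$, $b\ne a$, are then independent and centered. By Remark \ref{re:poly}, Lemma \ref{le:sums} a) applies to them with $B=CD^{q-1}\log^qn$. For the remaining term $b=a$, the last display and \eqref{eq:Hermite} give
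\begin{equation}\label{eq:diagonal}
\|\nabla^2K(G,G')\|\le q\sqrt{\Lambda_{q-2}(G)\Lambda_q(G')},
\end{equation}
which is at most $CD^{q-1}\log^qn$ at $G=G'=G_a$. We conclude by a union bound over $a$.

(iii) Let $Z_b$ be the operator $\theta\mapsto\partial_\theta K(\cdot,G_b)$ from $\R^D$ to the polynomials of degree at most $q-1$ with the norm of $L_2(\gamma)$. It is centered. For unit $\theta$ and $Q$, by \eqref{eq:Hermite},
\[
\E\la Q,Z_b\theta\ra^2\le\sum_{|\beta|\le q}\la Q,\partial_\theta H_\beta\ra^2\le q.
\]
Remark \ref{re:poly} and Lemma \ref{le:sums} a), with $B=CD^{q-1}$, show that $\|\partial_\theta V\|_{L_2(\gamma)}\le\kappa$ for all unit $\theta$. Since (i) holds for all polynomials simultaneously, we may apply it to $\partial_\theta V$.

(iv) We have $|\nabla r(\xi)|\le C(1+|\xi|/\sqrt{\mb})^{q-1}$, so each of the listed functions satisfies $\|f\|_{L_u(\gamma)}\le Cu^{q-1}$ for $u\ge2$. There are at most $(3n)^{5k}$ of them. Apply Lemma \ref{le:sums} b) with $b=q-1$ and $s=20k\log(3n)$, and take a union bound. The resulting deviation is $C(\sqrt{s/n}+s^{q-1}/n)\le\kappa$.

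The total probability of failure is at most $Cn^{-9}\le n^{-8}$.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:upper}}

Consider the random seminorm
\[
X_x=\frac1n\sum_{a=1}^nh(\widetilde G_ax)
\]
as a function of $\mathbf G=(G_1,\ldots,G_n)\in\R^{nD}$. The kernel $K$ is a combination of the kernels of the projections onto Wiener chaoses, so it is invariant under orthogonal transformations of $\R^D$. Consequently, multiplying all $G_a$ on the right by an isometry of $\F^k$ has the same effect on all $\widetilde G_a$. It follows that $M=\E X_x$ is the same for all unit vectors $x$.

The $\mb$ coordinates of $\pi_x\nabla V$ are derivatives of $V$ in unit directions. By (iii), on $\Omega$,
\begin{equation}\label{eq:displacement}
\frac1n\sum_{a=1}^n|\widetilde G_ax-G_ax|^2\le2\mb\kappa^2.
\end{equation}
In particular $|X_x-\E_nh_x|\le2\kappa$ on $\Omega$. As $\int h_xd\gamma\ge\sqrt{2/\pi}$ and $\int h_x^2d\gamma=1$, we get $M\ge\sqrt{2/\pi}-\p(\Omega^c)^{1/2}-2\kappa\ge1/2$.

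We now compute the gradient of $X_x$. Let $\mathcal P$ be the space of polynomials of degree at most $q$ modulo constants, with the inner product $\int\la\nabla Q,\nabla Q'\ra d\gamma$. The polynomials $H_\beta/\sqrt{|\beta|}$, $1\le|\beta|\le q$, form an orthonormal basis of $\mathcal P$. Define
\[
\cA\colon\mathcal P\to\R^{nD},\qquad\cA Q=n^{-1/2}(\nabla Q(G_a))_{a\le n},
\]
and let $\cH$ be the block diagonal matrix with blocks $\nabla^2V(G_a)$. Differentiating \eqref{eq:construction}, we see that the Jacobian of $\mathbf G\mapsto(\widetilde G_a)_{a\le n}$ is the symmetric matrix
\[
J=\id-\cA\cA^T-\cH.
\]
Thus almost everywhere
\[
\sqrt n\,\nabla X_x=J\widetilde u_x,\qquad\text{where }\widetilde u_x=n^{-1/2}(\nabla h_x(\widetilde G_a))_{a\le n},\quad|\widetilde u_x|\le1.
\]
Let $u_x$ be defined in the same way with $G_a$ instead of $\widetilde G_a$. Then
\[
u_x=\cA p_x+w_x,\qquad w_x=n^{-1/2}(\nabla r_x(G_a))_{a\le n}.
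\]

Suppose that $\Omega$ holds and $x\in\cN$. By (iv), the fraction of indices $a$ with $|G_ax|\le\sqrt\kappa$ is at most $2\sqrt\kappa$. So \eqref{eq:grad-h} and \eqref{eq:displacement} give
\[
|\widetilde u_x-u_x|^2\le8\sqrt\kappa+8\kappa.
\]
Applying (i) to partial derivatives we obtain $\|\cA^T\cA-\id\|\le\kappa$. Hence $\|\id-\cA\cA^T\|\le1$ and
\[
|(\id-\cA\cA^T)\cA p_x|=|\cA(\id-\cA^T\cA)p_x|\le2\kappa\|\nabla p_x\|_{L_2(\gamma)}\le C\kappa.
\]
This is the step at which the Taylor polynomial $p$ disappears. Together with (ii), these estimates yield
\[
\big|\sqrt n\,\nabla X_x-(\id-\cA\cA^T)w_x\big|\le C\kappa^{1/4}.
\]
By (iv) and Lemma \ref{le:remainder} we conclude that on $\Omega$, for all $x,y\in\cN$,
\[
\sqrt n\,|\nabla X_x|\le C(m^{-j/2}+\kappa^{1/4}),\qquad\sqrt n\,|\nabla X_x-\nabla X_y|\le C\big(m^{-j/2}|x-y|^{1/12}+\kappa^{1/4}\big).
\]
Therefore the set $\{\sqrt n\,\nabla X_x\colon x\in\cN\}$ can be covered by $(1+Cm^{-j/2}/t)^{24k}$ balls of radius $t$ if $t\ge C\kappa^{1/4}$, and by $(3n)^{2k}$ balls of any radius. Let $W$ be a standard Gaussian vector in $\R^{nD}$, independent of $\mathbf G$. Dudley's entropy bound (see \cite[Theorem 11.17]{LT}) and the choice of $\kappa$ give, on $\Omega$,
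\[
\E_W\max_{x\in\cN}|\la\nabla X_x,W\ra|\le\frac{C}{\sqrt n}\big(m^{-j/2}\sqrt k+\kappa^{1/4}\sqrt{k\log n}\big)\le C\sqrt{\frac{k}{nm^j}}.
\]

On $\Omega^c$ we bound the left-hand side by $\sqrt D\|J\|$. By \eqref{eq:diagonal}, $\|J\|\le1+\tr\cA^T\cA+q\max_a\Lambda_q(G_a)$. Hypercontractivity and \eqref{eq:Lambda} then give $(\E\|J\|^2)^{1/2}\le C\sqrt nD^q\le Cn^{5/2}$. Since $D\le n$, the event $\Omega^c$ contributes at most $Cn^3\p(\Omega^c)^{1/2}\le C/n$ to the expectation. Note that $1/n\le\sqrt{k/(nm^j)}$. Theorem \ref{th:Pisier} now yields
\[
\E\max_{x\in\cN}|X_x-M|\le C\sqrt{\frac{k}{nm^j}}=:\eta,
\]
and $\eta\le1/10$ by \eqref{eq:n-large}.

Fix a realization for which the maximum is at most $\eta$. Let $X^+$ and $X^-$ be the maximum and minimum of the seminorm $X$ on the unit sphere. Then $X^+\le M+\eta+X^+/n$ and $X^-\ge M-\eta-X^+/n$. As $M\ge1/2$, we get $X^+/X^-\le1+C\sqrt{k/(nm^j)}$. Rescaling the matrices $\widetilde G_a$ ends the proof. \qed

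\subsection{Optimality. Lower bounds for arbitrary embeddings}\label{sec:lower}

We turn to Theorem \ref{th:lower}. The maps $T_a$ are now arbitrary, and may have different norms and any singular values. A complex embedding is a real one with parameters $2k,2m$. So it suffices to treat $\F=\R$, provided that in part b) we assume only $m\le2k^{1-\delta}$.

As in \cite{BLM}, we encode an embedding by a measure on the sphere and compare it with the uniform measure by an orthogonal expansion. A direct $L_2$ comparison loses a factor $k$. We recover it by testing \eqref{eq:embedding} on Gaussian vectors whose covariance is adapted to a Hessian, an idea close in spirit to Subag's Hessian descent \cite{Subag}. The block size enters through a rank inequality of Welch type \cite{Welch}.

Assume \eqref{eq:embedding}. We have $|T_ax|=\sqrt{\pi/2}\,\E|\la T_a^Tg,x\ra|$ for a standard Gaussian vector $g$. Hence $|T_ax|=\int|\la v,x\ra|d\mu_a(v)$, where $\mu_a$ is a positive measure on $S^{k-1}$ supported in a subspace of dimension at most $m$. Rescale so that $\mu=\sum_a\mu_a$ is a probability measure. Let $\sigma$ be the uniform probability measure on $S^{k-1}$ and put $\nu=\mu-\sigma$. The function $x\mapsto\int|\la v,x\ra|d\mu(v)$ varies on the sphere by a factor at most $1+\eps$, and its mean is $\int|v_1|d\sigma\le k^{-1/2}$. Therefore
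\begin{equation}\label{eq:nu}
\Big|\int|\la v,x\ra|\,d\nu(v)\Big|\le\frac{\eps|x|}{\sqrt k}\qquad\text{for all }x\in\R^k.
\end{equation}

\subsubsection{Perturbing the covariance}

Fix an even integer $R\ge2$. In this subsection constants depend only on $R$.

Let $\Phi(u,\tau)=\E|u+\sqrt\tau g|$, where $g$ is a standard Gaussian variable. Then $\Phi(0,\tau)=\sqrt{2\tau/\pi}$, and $\partial_\tau\Phi(\cdot,\tau)$ is the density of $\sqrt\tau g$. In particular $\partial_\tau\Phi(\cdot,1)$ is the standard Gaussian density $\varphi$. Each derivative $\partial_\tau^i\Phi$, $i\ge1$, is bounded on $\R\times[1/2,\infty)$. Averaging \eqref{eq:nu} over a Gaussian vector $x$ with mean $y$ and covariance $\Sigma$ gives
\begin{equation}\label{eq:smoothed}
\Big|\int\Phi(\la v,y\ra,\la v,\Sigma v\ra)\,d\nu(v)\Big|\le\eps\sqrt{\frac{|y|^2+\tr\Sigma}{k}}.
\end{equation}
The next lemma allows us to differentiate this inequality with respect to $\Sigma$. It relies on the positivity of $\mu$.

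\begin{lemma}\label{le:differences}
Let $S$ be a symmetric matrix with $S\ge-\id$ and $\tr S\le k$. Put $s(v)=\la v,Sv\ra$ and $\eps_S=\eps+\int s^Rd\sigma$. Then
\begin{equation}\label{eq:truncated}
\Big|\int s^i\ind_{\{s\le1\}}d\nu\Big|\le C\eps_S\qquad\text{for }1\le i<R.
\end{equation}
Moreover, with $\eps_S'=\eps_S+|\int s\,d\nu|$, for all $y\in\R^k$,
\begin{equation}\label{eq:derivative}
\int\min(s^R,|s|)\,d\mu\le C\eps_S',\qquad\Big|\int\varphi(\la v,y\ra)s(v)\,d\nu(v)\Big|\le C\eps_S'\Big(1+\frac{|y|}{\sqrt k}\Big).
\end{equation}
\end{lemma}

\begin{proof}
For $l=0,\ldots,R$ let $\eta_l=l/(2R)$ and $g_l(s)=\sqrt{1+\eta_ls}$, $s\ge-1$. By \eqref{eq:smoothed} with $y=0$ and $\Sigma=\id+\eta_lS$,
\begin{equation}\label{eq:g}
\Big|\int g_l(s)\,d\nu\Big|\le C\eps.
\end{equation}
The integral formula for the $R$-th finite difference reads
\[
-\sum_{l=0}^R(-1)^l\binom Rlg_l(s)=c\,s^R\int_{[0,1]^R}\Big(1+\frac{t_1+\ldots+t_R}{2R}\,s\Big)^{1/2-R}dt.
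\]
Since $R$ is even, the right-hand side lies between $c\,\omega(s)$ and $Cs^R$, where $\omega(s)=\min(s^R,\sqrt{|s|})$. Integrating it with respect to $\mu=\nu+\sigma$ and using \eqref{eq:g}, we obtain
\begin{equation}\label{eq:omega}
\int\omega(s)\,d(\mu+\sigma)\le C\eps_S.
\end{equation}

Inverting a Vandermonde matrix, choose numbers $c_{il}$ such that, for $0\le i,i'\le R$, the sum $\sum_lc_{il}\eta_l^{i'}$ equals $1$ if $i'=i$ and $0$ otherwise. For $1\le i<R$ we have
\[
\Big|\sum_lc_{il}g_l(s)-\binom{1/2}{i}s^i\ind_{\{s\le1\}}\Big|\le C\omega(s).
\]
For $|s|\le1$ this is Taylor's formula, and for $s>1$ it holds because $g_l(s)\le2\sqrt s$. Now \eqref{eq:truncated} follows from \eqref{eq:g} and \eqref{eq:omega}.

By \eqref{eq:truncated} with $i=1$,
\[
\int s\ind_{\{s>1\}}d\mu=\int s\,d\nu-\int s\ind_{\{s\le1\}}d\nu+\int s\ind_{\{s>1\}}d\sigma\le C\eps_S'.
\]
Together with \eqref{eq:omega} this proves the first inequality in \eqref{eq:derivative}. Finally, uniformly in $u\in\R$,
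\[
\Big|\sum_lc_{1l}\Phi(u,1+\eta_ls)-\varphi(u)s\Big|\le C\min(s^R,|s|).
\]
For $|s|\le1$ this is again Taylor's formula. For $s>1$ we use $\sum_lc_{1l}=0$ and the boundedness of $\partial_\tau\Phi$. Put $u=\la v,y\ra$, integrate with respect to $\nu$, and apply \eqref{eq:smoothed} and the first inequality in \eqref{eq:derivative}. This gives the second one.
\end{proof}

To control the term $\int s\,d\nu$ we discard at most a quarter of the directions.

\begin{lemma}\label{le:projection}
There is $\eps_0=\eps_0(R)>0$ such that if $k^{-R/2}\le\eps\le\eps_0$, then some orthogonal projection $P$ of rank at least $3k/4$ has the following properties.
\begin{itemize}
\item[a)] $\int|Pv|^2d\mu\ge1/2$, and $|\int|Pv|^{2i}d\nu|\le C\eps$ for $1\le i<R$.
\item[b)] If $S=PSP$ is symmetric and $\|S\|_{HS}\le\sqrt k$, then $s(v)=\la v,Sv\ra-\tr S/k$ satisfies
\[
\int|s|\,d\mu\le C\eps^{1/R},\qquad\Big|\int\varphi(\la v,y\ra)s(v)\,d\nu(v)\Big|\le C\eps\Big(1+\frac{|y|}{\sqrt k}\Big)\quad\text{for all }y\in\R^k.
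\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $S\ge0$ with $\|S\|_{HS}\le\sqrt k$, and put $S^\circ=S-(\tr S/k)\id$. Then $\tr S\le k$, so $S^\circ\ge-\id$ and Lemma \ref{le:differences} applies to $S^\circ$. For a standard Gaussian vector $g$ in $\R^k$ we have $\|\la g,S^\circ g\ra\|_R\le C\|S^\circ\|_{HS}\le C\sqrt k$. Since $|g|$ and $g/|g|$ are independent, $\int\la v,S^\circ v\ra^Rd\sigma\le Ck^{-R/2}$. Thus
\begin{equation}\label{eq:epsS}
\eps_{S^\circ}\le C\eps.
\end{equation}

If $S=\Pi$ is any orthogonal projection, then $\la v,\Pi^\circ v\ra\le1$ on the sphere, so there is no truncation in \eqref{eq:truncated}. As $\nu$ has total mass zero, the binomial formula gives
\begin{equation}\label{eq:Pi}
\Big|\int|\Pi v|^{2i}d\nu\Big|\le C\eps\qquad(1\le i<R).
\end{equation}
Let $\Gamma=\int vv^Td\nu$. Use \eqref{eq:Pi} with $i=1$ for the positive and negative spectral projections of $\Gamma$. It shows that the absolute values of the eigenvalues of $\Gamma$ sum to at most $C'\eps$. Let $P$ be the spectral projection of $\Gamma$ corresponding to $[-4C'\eps/k,4C'\eps/k]$. Its rank is at least $3k/4$, and a) follows from \eqref{eq:Pi} if $\eps_0$ is small.

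In b) we may assume that $S\ge0$, by treating the positive and negative parts of $S$ separately. Then $|\int s\,d\nu|=|\tr S\Gamma|\le\|P\Gamma P\|\tr S\le C\eps$. With \eqref{eq:epsS} this gives $\eps'_{S^\circ}\le C\eps$. Both claims now follow from \eqref{eq:derivative}, the first one by H\"older's inequality on the set $\{|s|\le1\}$.
\end{proof}

\begin{prop}\label{prop:energy}
Under the assumptions of Lemma \ref{le:projection}, for $2\le j<R$,
\[
\mathcal E:=\iint\la Pv,Pv'\ra^{2j}\,d\nu(v)d\nu(v')=\Big|\int(Pv)^{\otimes2j}d\nu\Big|^2\le\frac{C\eps^2}{k}.
\]
\end{prop}

\begin{proof}
Let $y$ be a standard Gaussian vector in $\R^k$. Let $\psi$ be a function on $\R$ with coefficients $\widehat\psi_i$ in the orthonormal Hermite basis. For unit vectors $v,v'$ we have $\E\psi(\la v,y\ra)\psi(\la v',y\ra)=\sum_i\widehat\psi_i^{\,2}\la v,v'\ra^i$. Hence for any continuous function $A$ on the sphere with values in a Euclidean space,
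\begin{equation}\label{eq:Mehler}
\E\Big|\int\psi(\la v,y\ra)A(v)\,d\nu\Big|^2=\sum_{i\ge0}\widehat\psi_i^{\,2}\,\Big|\int A(v)\otimes v^{\otimes i}d\nu\Big|^2.
\end{equation}
The number $\sqrt{i!}\,\widehat\psi_i$ is the $i$-th derivative of $\psi*\varphi$ at zero. Both $\varphi*\varphi$ and $(|\cdot|*\varphi)''$ are multiples of centered Gaussian densities. So $\widehat\psi_{2j-2}\ne0$ for $\psi=\varphi$ and for $\psi=|\cdot|$.

Take $\psi=\varphi$ and $A(v)=Pv\otimes Pv-P/k$. By Lemma \ref{le:projection} b) and duality for the Hilbert--Schmidt norm, the left-hand side of \eqref{eq:Mehler} is at most $C\eps^2/k$. Next take $\psi=|\cdot|$ and $A=1$. By \eqref{eq:nu} the left-hand side is now at most $\eps^2$. Keeping only the term $i=2j-2$ in both cases, we get
\[
\Big|\int\Big(Pv\otimes Pv-\frac Pk\Big)\otimes v^{\otimes(2j-2)}d\nu\Big|\le\frac{C\eps}{\sqrt k},\qquad\Big|\int v^{\otimes(2j-2)}d\nu\Big|\le C\eps.
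\]
Since $\|P/k\|_{HS}\le k^{-1/2}$, the second bound allows us to delete $P/k$ from the first. It remains to apply $P$ to the last $2j-2$ factors, which does not increase the norm.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:lower}}

An embedding is injective, so $n\ge k/m$. This proves both parts when $\eps$ is bounded below by a constant, and hence also when $k$ is bounded. We may thus assume that $\eps\le\eps_0(R)$ and that $k$ is large, where $R$ is specified below. Let $P$ be given by Lemma \ref{le:projection}.

\medskip\noindent\emph{Part a).} Take $R=2$. The matrix $M_a=\int Pv\otimes Pv\,d\mu_a$ is positive semidefinite of rank at most $m$, and the traces $b_a=\tr M_a$ satisfy $\sum_ab_a\ge1/2$. Let $M_a'=M_a-b_aP/\tr P$. As $k\ge2m$,
\[
\|M_a'\|_{HS}^2=\|M_a\|_{HS}^2-\frac{b_a^2}{\tr P}\ge b_a^2\Big(\frac1m-\frac{4}{3k}\Big)\ge\frac{b_a^2}{3m}.
\]
By averaging, there are signs for which $Y=\sum_a\pm M_a'$ satisfies
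\[
\|Y\|_{HS}^2\ge\sum_a\frac{b_a^2}{3m}\ge\frac1{12nm}.
\]
Apply Lemma \ref{le:projection} b) to the traceless matrix $S=\sqrt k\,Y/\|Y\|_{HS}$. We obtain
\[
\sqrt{\frac{k}{12nm}}\le\tr SY=\sum_a\pm\int\la v,Sv\ra\,d\mu_a\le\int|\la v,Sv\ra|\,d\mu\le C\sqrt\eps,
\]
which is the claim.

\medskip\noindent\emph{Part b).} Take an even $R\ge j^2/\delta$. Then $R\ge2j$, so $\eps\ge k^{-j}\ge k^{-R/2}$. Constants now depend on $j$ and $\delta$. We will bound $\mathcal E$ from below by the contribution of pairs $v,v'$ from the same block. Write
\[
\mathcal E=\int Q\,d\mu-\int Q\,d\sigma,\qquad Q(x)=\int\la v,Px\ra^{2j}d\nu(v).
\]
By Lemma \ref{le:projection} a),
\begin{equation}\label{eq:Q-sigma}
\Big|\int Q\,d\sigma\Big|=\int x_1^{2j}d\sigma(x)\cdot\Big|\int|Pv|^{2j}d\nu\Big|\le C\eps k^{-j}.
\end{equation}

Let $L=k^{1-\delta/j}$. Since $m\le2k^{1-\delta}$ and $k$ is large, we have $L\ge16m$. For a unit vector $x$, apply Lemma \ref{le:differences} to $S=L\,Px\otimes Px$. Here $s(v)=L\la v,Px\ra^2$ and
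\[
\int s^Rd\sigma\le C(L/k)^R\le Ck^{-j}\le C\eps.
\]
So \eqref{eq:truncated} gives
\[
L^jQ(x)=\int s^j\ind_{\{s\le1\}}d\nu+\int s^j\ind_{\{s>1\}}d\mu-\int s^j\ind_{\{s>1\}}d\sigma\ge\int(s^j-1)_+\,d\mu-C\eps.
\]
Integrate with respect to $d\mu(x)$ and drop the nonnegative contributions of pairs of distinct blocks. Together with \eqref{eq:Q-sigma} this yields
\begin{equation}\label{eq:energy-lower}
\mathcal E\ge\sum_{a=1}^n\iint\big(\la Pv,Pv'\ra^{2j}-L^{-j}\big)_+\,d\mu_a(v)d\mu_a(v')-C\eps L^{-j}.
\end{equation}

Let $w_a$ be the total mass of $\mu_a$, and now put $b_a=\int|Pv|^{2j}d\mu_a$. The operator $\int(Pv)^{\otimes j}((Pv)^{\otimes j})^Td\mu_a$ is positive semidefinite, has trace $b_a$ and has rank at most $m^j$. Computing its Hilbert--Schmidt norm, we find
\[
\iint\la Pv,Pv'\ra^{2j}d\mu_a(v)d\mu_a(v')\ge\frac{b_a^2}{m^j}.
\]
By Jensen's inequality $\sum_ab_a\ge2^{-j}$, while $\sum_aw_a=1$. Hence the set $I=\{a\colon b_a\ge2^{-j-1}w_a\}$ satisfies $\sum_{a\in I}b_a\ge2^{-j-1}$. For $a\in I$,
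\[
w_a^2L^{-j}\le4^{j+1}b_a^2(16m)^{-j}\le\frac{b_a^2}{2m^j}.
\]
The sum in \eqref{eq:energy-lower} is therefore at least $\sum_{a\in I}b_a^2/(2m^j)\ge c/(nm^j)$. Comparing with Proposition \ref{prop:energy}, we arrive at
\[
\frac{1}{nm^j}\le C\Big(\frac{\eps^2}{k}+\frac{\eps}{k^{j-\delta}}\Big).
\]
The assumption $\eps\ge k^{-(j-1)+\delta}$ says exactly that the second term does not exceed the first. \qed

\subsection{An application to fidelity uncertainty relations}\label{sec:uncertainty}

Let $U_1,\ldots,U_t$ be unitary transformations of $\C^{d_A}\otimes\C^{d_B}$ and let $d=d_Ad_B$. For a unit vector $\psi$, let $p_i(a)=|(\la a|\otimes\id)U_i\psi|^2$ be the outcome distribution of measuring the first factor of $U_i\psi$. The average classical fidelity between these distributions and the uniform one is
\[
\overline F(\psi)=\frac1t\sum_{i=1}^t\sum_{a=1}^{d_A}\sqrt{\frac{p_i(a)}{d_A}}.
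\]
It is proved in \cite[Section 2.2]{Adamczak} that for independent Haar unitaries the process $Y_\psi=(1-\overline F(\psi))^{1/2}$ satisfies $\E Y_\psi\le d_B^{-1/2}$ and $\E\sup_{\psi,\psi'}|Y_\psi-Y_{\psi'}|\le Ct^{-1/2}$. Thus with probability at least $1/2$,
\[
\max\overline F-\min\overline F\le C\Delta,\qquad\text{where }\Delta=\max\Big(\frac1t,\frac1{\sqrt{td_B}}\Big).
\]
In large dimensions both terms of $\Delta$ are necessary, whatever the unitaries.

\begin{corollary}\label{cor:uncertainty}
Let $\delta\in(0,1)$. If $d_A\ge2$, $d\ge C_\delta$ and $\Delta\ge d^{-1+\delta}$, then all unitary transformations $U_1,\ldots,U_t$ satisfy $\max\overline F-\min\overline F\ge c_\delta\Delta$.
\end{corollary}

\begin{proof}
On the unit sphere, $\overline F$ is a sum of the form appearing in \eqref{eq:embedding}, with $k=d$, $m=d_B$ and $n=td_A$. Let $c\le1$ be the constant in the lower bound of Theorem \ref{th:first} with $\delta/2$ in place of $\delta$, and put $\eps=c\Delta/2$. For $d$ large we have $\eps\ge d^{-1+\delta/2}$. If $\max\overline F\le(1+\eps)\min\overline F$, the theorem would give
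\[
1\ge c\max\Big(\frac{1}{\eps t},\frac{1}{\eps^2td_B}\Big)\ge2.
\]
So $\max\overline F-\min\overline F\ge(\eps/2)\max\overline F$. Finally, for a uniformly random $\psi$ the variable $Z=d_Ap_i(a)$ has $\E Z=1$ and $\E Z^2=d_A(d_B+1)/(d+1)\le2$. By H\"older's inequality $\E\sqrt Z\ge1/\sqrt2$, and hence $\max\overline F\ge1/\sqrt2$.
\end{proof}

\section{Concluding remarks}

We have shown that the embeddings of $\ell_2^k$ into $\ell_1^n(\ell_2^m)$ which come from random unitary matrices use the optimal order of the number of blocks when $k\ge2m$ and $\eps\ge k^{-1+\delta}$ (Theorem \ref{th:first}). At higher polynomial accuracy, and for $m$ at most a small power of $k$, one gains a further factor $m$ each time $\eps$ passes a negative integer power of $k$ (Theorem \ref{th:steps}). These transitions are invisible in the scalar case $m=1$, where all the steps have the same order $k/\eps^2$.

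Three ranges are not settled by our results. The first consists of the windows around $\eps=k^{-1},k^{-2},\ldots$, in which one power of $m$ turns into the next. The second is that of $\eps<1/k$ and $m$ a large power of $k$. There the ranges of Theorems \ref{th:upper} and \ref{th:lower} for the same $j$ need not overlap, and we have not optimized the power of $m$ in \eqref{eq:n-large}. The third is that of $\eps$ smaller than every power of $k$, which would require control of the constants as $j\to\infty$.

\end{document}
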